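\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Ep}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf Distribution Regression for Censored Selection Models without Exclusion Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez-Val and Hong identify a distribution regression model with censored selection by excluding an instrument from both the outcome equation and the sorting equation. We show that both exclusions can be removed. With unrestricted marginal distributions and a binary covariate, sorting exclusion at three selection thresholds identifies the model globally for almost every value of the sorting parameters, whereas two thresholds fail on an open set. With a three-valued covariate and a linear sorting index, four thresholds suffice in the same sense, and nothing is excluded. In the semiparametric model with the Fisher link, one continuous regressor gives global identification at every parameter value where it enters at least one equation. We also obtain a functional central limit theorem and bootstrap validity without exclusion restrictions, deriving the required uniqueness and rank properties from an explicit relevance condition.
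\end{abstract}

\section{Introduction}

Corrections for sample selection usually rest on a variable that moves participation and nothing else. Such variables are scarce. In wage equations a common choice is out-of-work benefit income, which varies with housing costs and family composition and may therefore be related to offered wages. The Heckman selection model (HSM) of \citet{heckman} can do without an excluded variable, but it requires Gaussian errors and homogeneous effects.

\citet{cfl} (CFL) replace the HSM by a distribution regression model, and \citet{fh} (FH) extend their model to a censored selection variable such as hours of work. Theorem 1 of FH identifies the sorting between the two latent variables at every level of hours and wages. It needs an instrument that affects neither the distribution of the latent outcome (outcome exclusion) nor the sorting at one level of hours (sorting exclusion). \citet{clz} (CLZ) drop outcome exclusion and impose sorting exclusion at all levels. As Remark 1 of FH explains, CLZ then assume that their system of equations is globally injective.

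This paper proves global identification without these restrictions. We begin with the nonparametric setting of FH's Theorem 1. We show that a single linear restriction on the sorting indices at $K$ covariate values, imposed at $K+1$ thresholds, identifies the model for all marginal distributions and almost all sorting values (Theorem \ref{thm:id}). For $K=2$ this removes outcome exclusion with no injectivity assumption. For $K\geq3$ it removes both exclusions and instrument relevance. For $K=2$ the result is sharp in two ways: two thresholds are too few, and no finite number of thresholds makes the system injective (Theorem \ref{thm:sharp}). We also give explicit conditions for uniqueness, which contain FH's Theorem 1 as a special case (Theorem \ref{thm:direct}).

We then turn to the semiparametric model that FH estimate, with the Fisher link. If a continuous regressor enters at least one of its three equations, the model is identified without any exclusion and without any exceptional set (Theorem \ref{thm:bdr}). Under a slightly stronger relevance condition, all the coefficient functions can be estimated at the rate $\sqrt n$, uniformly over the thresholds (Theorem \ref{thm:fclt}).

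Some restriction is unavoidable, since the model is not identified when all three equations are unrestricted. Here the identifying power comes from the form of the sorting equation and, in Section \ref{sec:dr}, from the index structure that FH already impose.

\paragraph*{Literature Review.} The closest papers are FH, CFL and CLZ. The proofs of uniqueness in FH and CFL, like those of \citet{hv} and \citet{cfhw} for binary treatments, use a Jacobian of constant sign. That property is lost without outcome exclusion. For censored selection, \citet{fvv} identify local effects in the selected population without exclusions, and \citet{clzz} avoid exclusions by using a parametric copula. \citet{pz}, \citet{kl} and \citet{kim} identify linear mean regressions through nonlinearity of the selection equation. \citet{bbg} let the correlation depend on covariates in a model with a Gaussian outcome.

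A recent preprint \citep{seq}, building on \citet{fs}, combines real analyticity with limiting arguments to identify sequential probit models without exclusions. We regard the case of Theorem \ref{thm:bdr} with linear regressors and a correlation known to be constant as belonging to that line of work. Removing sorting exclusion requires a correlation that varies with the regressor, and we recover it from the poles of the derivative of the observed probability in the complex plane. Two of our tools are classical: dimension counting for generic uniqueness \citep[see, e.g.,][]{sontag} and Liouville's method for non-elementary integrals \citep{rosenlicht}.

\paragraph*{Outline.} Section \ref{sec:id} treats nonparametric identification. Section \ref{sec:dr} covers identification, estimation and inference in the distribution regression model. Section \ref{sec:conc} concludes. All proofs are in the supplementary material (SM).

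\section{Identification under Censored Selection}\label{sec:id}

\subsection{Local Gaussian Representation}

The data reveal a covariate $Z$, the variable $S=\max(S^*,0)$, and $Y=Y^*$ when $S>0$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\Phi_2(\cdot,\cdot;\rho)$ be the standard bivariate normal distribution function. The local Gaussian representation (CFL, Lemma 2.1) writes any conditional distribution as
\[
F_{S^*,Y^*\mid Z}(s,y\mid z)=\Phi_2\big(-a_z(s),-b_z(y);\rho_z(s,y)\big),
\]
where $\Phi(a_z(s))=\Pr(S^*>s\mid Z=z)$, $\Phi(b_z(y))=\Pr(Y^*>y\mid Z=z)$, and $\rho_z(s,y)\in[-1,1]$ is the sorting parameter. Define the sorting index $u_z(s,y)$ by $\rho_z=\tanh u_z$, and put
\[
P(a,b,u):=\Phi_2(a,b;\tanh u).
\]
By the symmetry of $\Phi_2$,
\begin{equation}\label{eq:sys}
p_z(s,y):=\Pr(S>s,Y>y\mid Z=z)=P\big(a_z(s),b_z(y),u_z(s,y)\big),\qquad s\geq0.
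\end{equation}
As in Theorem 2.1 of CFL, on which FH rely, we work in the interior of the parameter space: at the thresholds used for identification, the true and the competing indices are finite.

The data determine $p_z$ and $a_z$ for $s\ge0$. We say that the model is \emph{identified at $y$} if $b_z(y)$ is point identified for each value $z$ under consideration. Since $\Phi_2$ is strictly increasing in $\rho$, equation \eqref{eq:sys} then identifies $\rho_z(s,y)$ at every $s\geq0$ with $0<\Pr(S>s\mid Z=z)<1$. This is the conclusion of FH's Theorem 1.

\subsection{Identification via Multiple Thresholds}

Fix $y$, and let $0,\dots,K-1$ label values that $Z$ takes with positive probability.

\begin{assumption}[Sorting Restriction]\label{ass:sort}
For a known nonempty set $\mS_0\subset[0,\infty)$, one of the following is known to hold:
\begin{enumerate}[label=(\arabic*)]
\item $K=2$, and $u_0(s,y)=u_1(s,y)$ and $a_0(s)\neq a_1(s)$ for $s\in\mS_0$.
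\item $K\geq3$, and $\sum_z w_zu_z(s,y)=0$ for $s\in\mS_0$, where the weights $w_z$ are known and nonzero.
\end{enumerate}
\end{assumption}

The effect of $Z$ on the outcome is unrestricted in both cases. Case (1) is the sorting exclusion and relevance of FH. Case (2) excludes nothing and does not ask $Z$ to affect selection. For example, if a scalar covariate takes values $x_0<x_1<x_2$ and the sorting index is linear in it, with an intercept and slope that vary freely with $(s,y)$, then case (2) holds with $w=(x_2-x_1,\,x_0-x_2,\,x_1-x_0)$. Set $w=(1,-1)$ in case (1), and let $H:=\{u\in\R^K:w'u=0\}$.

\begin{thm}[Identification without Outcome Exclusion]\label{thm:id}
Suppose that Assumption \ref{ass:sort} holds with $\mS_0=\{s_1,\dots,s_m\}$ and $m\geq K+1$. For every value of the marginal indices $(a_z(s_j))_{z,j}$ and $(b_z(y))_z$ there is a set $\mathcal N\subset H^m$ of Hausdorff codimension at least $m-K$, and hence of Lebesgue measure zero in $H^m$, with the following property. If $(u_z(s_j,y))_{z,j}\notin\mathcal N$, then the equations \eqref{eq:sys} at $s_1,\dots,s_m$ have exactly one solution $(b,u)\in\R^K\times H^m$, and the model is identified at $y$.
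\end{thm}

Only the true value has to avoid $\mathcal N$; competing values are unrestricted. By right-continuity, identification at a countable dense set of $y$ gives the whole distribution of $Y^*$ given $Z$.

To discuss sharpness, let $s_1<\dots<s_m$ and let $a_z(s_j)$ be strictly decreasing in $j$. For each $z$, a value $(b,u)$ assigns probabilities to the $2(m+1)$ cells into which $s_1,\dots,s_m$ and $y$ divide the plane. Call $(b,u)$ \emph{admissible} if all are positive. The admissible values form an open set that contains $\R^K\times\{0\}$.

\begin{thm}[Sharpness]\label{thm:sharp}
Let $K=2$. Fix any selection indices that are strictly decreasing in $j$ and satisfy $a_0(s_j)\ne a_1(s_j)$ for all $j$.
\begin{enumerate}[label=(\alph*)]
\item For every $m$, two admissible values with different $b$ give the same probabilities $p_z(s_j,y)$.
\item For $m=2$, there is a nonempty open set of admissible values each of which belongs to such a pair.
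\end{enumerate}
Each such pair comes from two observationally equivalent latent distributions that satisfy sorting exclusion at all thresholds.
\end{thm}

Thus, with a binary covariate, neither the number of thresholds nor the presence of an exceptional set in Theorem \ref{thm:id} can be improved.

\subsection{Identification with a Direct Effect}

A null set can contain models of interest, so we also give conditions that can be checked at a given parameter value. Under Assumption \ref{ass:sort}(1), let $\rho(s)$ be the common sorting parameter at $(s,y)$. Let
\[
\delta(s):=a_1(s)-a_0(s)\quad\text{and}\quad\gamma:=b_1(y)-b_0(y)
\]
be the effect of $Z$ on selection and its direct effect on the outcome.

\begin{thm}[Explicit Conditions]\label{thm:direct}
Suppose that Assumption \ref{ass:sort}(1) holds.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma$ is known, at most two values of $(b_0(y),b_1(y))$ are compatible with the data. The model is identified at $y$ if $|\gamma|\leq|\delta(s)|$ or $\delta(s)=\gamma\rho(s)$ for some $s\in\mS_0$.
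\item If $\mS_0$ contains a sequence $(s_k)$ with $a_0(s_k)\to-\infty$ and $a_1(s_k)/a_0(s_k)\to1$, then $\gamma$ is identified, so the conclusions of (a) hold. The model is then also identified at $y$ whenever $\delta(s_k)-\gamma\rho(s_k)\not\to0$.
\end{enumerate}
\end{thm}

FH's Theorem 1 is part (a) with $\mS_0=\{s_0\}$ and $\gamma=0$. Part (b) is an argument at infinity in the tradition of \citet{chamberlain}, with the limit taken in the selection threshold while $Z$ stays binary.

\begin{remark}[Comparison with CLZ]
With $K=2$, system \eqref{eq:sys} is equivalent to the system of CLZ as recorded in Remark 1 of FH. By Theorem \ref{thm:sharp} it is not globally injective on any finite set of thresholds. By Theorem \ref{thm:id} its solution is nevertheless unique at almost every true value once there are three thresholds. Next, suppose that $\mS_0=[0,\infty)$ and that the data come from an HSM in which $Z$ shifts selection and has an arbitrary effect on the outcome. Then $\delta-\gamma\rho$ does not depend on $s$, and Theorem \ref{thm:direct} applies whether or not it is zero. Every such HSM is therefore identified within the nonparametric class defined by sorting exclusion.
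\end{remark}

\section{Distribution Regression without Exclusion Restrictions}\label{sec:dr}

\subsection{Model}

Now let $Z\in\R^d$ be a vector of regressors with support $\mZ$. The bivariate distribution regression (BDR) model of FH with the Fisher link is
\begin{equation}\label{eq:bdr}
F_{S^*,Y^*\mid Z}(s,y\mid z)=\Phi_2\big(-z'\mu(s),-z'\nu(y);\tanh(z'\rho(s,y))\big).
\end{equation}
FH set some components of $\nu(y)$ and of $\rho(s_0,y)$ to zero. We leave all components free.

An \emph{arc} is a polynomial map $x\mapsto z(x)$ from $\R$ to $\R^d$, of degree at most some $D$, such that $z(x)\in\mZ$ for at least $N_D$ values of $x$. Here $N_D$ is a finite number that depends only on $D$ (Lemma \ref{lem:finite} in the SM). Infinitely many values always suffice. The typical arc is traced by moving one continuous covariate with the others held fixed. That covariate may enter through powers, splines and interactions. Along an arc, the indices
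\[
a(x)=z(x)'\mu(s_0),\qquad b(x)=z(x)'\nu(y),\qquad u(x)=z(x)'\rho(s_0,y)
\]
are polynomials. Call the arc \emph{relevant} if at least one of $a$, $b$ and $u$ is nonconstant. Call it \emph{strongly relevant} if $u$ or $a-b\tanh u$ is nonconstant.

\begin{thm}[Identification of the BDR Model]\label{thm:bdr}
Suppose that \eqref{eq:bdr} holds and that, for some $s_0\geq0$, the points of $\mZ$ on arcs that are relevant at $(s_0,y)$ span $\R^d$. Then $\mu(s)$, $\nu(y)$ and $\rho(s,y)$ are point identified for all $s\geq0$.
\end{thm}

For example, let $Z=(X,Z_1)$, let $\Ep[ZZ']$ be nonsingular, and let the scalar $Z_1$ be continuously distributed given $X$. Write $\mu_1$, $\nu_1$ and $\rho_1$ for its coefficients at $(s_0,y)$. The assumptions of FH are
\[
\mu_1\neq0,\qquad\nu_1=0,\qquad\rho_1=0,
\]
with the two zeros known. Theorem \ref{thm:bdr} needs only $(\mu_1,\nu_1,\rho_1)\neq(0,0,0)$. The support of $Z_1$ can be bounded. Since $\nu(y)$ is recovered from one threshold, the result also covers the binary selection model of CFL with the Fisher link.

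\begin{remark}[Relevance]
Suppose that $\mZ$ lies on one arc and that $Z$ includes an intercept. If the arc is not relevant, the intercepts of $\nu(y)$ and $\rho(s_0,y)$ can be moved together without changing $p_z(s_0,y)$. If it is not strongly relevant, the scores for these two intercepts are collinear by \eqref{eq:der} in the SM, a singularity of the kind studied by \citet{lc}. So neither condition can be dropped from an argument based on $s_0$ alone. When the restrictions of FH happen to be true, both conditions reduce to $\mu_1\neq0$ on the arcs traced by $Z_1$.
\end{remark}

\subsection{Estimation}

Let $W_i=(S_i,Y_i,Z_i)$, $i\le n$, be the sample and $\En$ the sample mean. Let $\mS\subset[0,\infty)$ and $\mY\subset\R$ be the regions of interest, and let $\Theta\subset\R^d$ be a closed ball. With $P=P(Z'\mu,Z'\nu,Z'\rho)$, define
\begin{align*}
L_{s}(W;\mu)&:=1(S>s)\log\Phi(Z'\mu)+1(S\leq s)\log\Phi(-Z'\mu),\\
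L_{sy}(W;\mu,\nu,\rho)&:=1(S>s,Y>y)\log P+1(S>s,Y\leq y)\log\{\Phi(Z'\mu)-P\}.
\end{align*}

\begin{algorithm}[Unrestricted Three-Step Method]\label{alg}
\textbf{Step 1.} For $s\in\{s_0\}\cup\mS$, let $\hat\mu(s)$ maximize $\En L_s(W;\mu)$ over $\Theta$.
\textbf{Step 2.} For $y\in\mY$, let $(\hat\nu(y),\hat\rho(s_0,y))$ maximize $\En L_{s_0y}(W;\hat\mu(s_0),\nu,\rho)$ over $\Theta^2$.
\textbf{Step 3.} For $(s,y)\in\mS\times\mY$, let $\hat\rho(s,y)$ maximize $\En L_{sy}(W;\hat\mu(s),\hat\nu(y),\rho)$ over $\Theta$.
\end{algorithm}

Steps 1 and 2 are those of CFL and FH, with all regressors in all equations. Step 3 uses the two-cell likelihood of CLZ, whose fitted probabilities are always positive.

\subsection{Uniform Inference}

Let $\xi_{sy}:=(\mu(s_0),\mu(s),\nu(y),\rho(s_0,y),\rho(s,y))$, and let $\Xi$ be the closure of $\{\xi_{sy}:(s,y)\in\mS\times\mY\}$. Let $\varphi_{sy}(W;\xi)$ stack the scores of Step 1 at $s_0$, Step 1 at $s$, Step 2 and Step 3, each taken with respect to the parameters estimated in that step. Define
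\[
J_{sy}:=\Ep[\partial_{\xi'}\varphi_{sy}(W;\xi_{sy})],\qquad\psi_{sy}(W):=-J_{sy}^{-1}\varphi_{sy}(W;\xi_{sy}).
\]
Define $\hat\psi_{sy}$ in the same way, with $\En$ and $\hat\xi_{sy}$ in place of $\Ep$ and $\xi_{sy}$.

\begin{assumption}[Sampling and Relevance]\label{ass:inf}
(1) The $W_i$ are i.i.d., \eqref{eq:bdr} holds, and $\mZ$ is compact. (2) $\Xi$ lies in the interior of $\Theta^5$. (3) At every $\xi\in\Xi$, the points of $\mZ$ on strongly relevant arcs span $\R^d$.
\end{assumption}

\begin{thm}[FCLT and Multiplier Bootstrap]\label{thm:fclt}
Under Assumption \ref{ass:inf}, $J_{sy}^{-1}$ exists and is bounded on $\mS\times\mY$, and
\[
\sqrt n(\hat\xi_{sy}-\xi_{sy})=\frac1{\sqrt n}\sum_{i=1}^n\psi_{sy}(W_i)+o_{\Pr}(1)\leadsto G_{sy}\quad\text{in }\ell^\infty(\mS\times\mY)^{5d},
\]
where $G$ is a tight centered Gaussian process with covariance $\Ep[\psi_{sy}\psi_{\tilde s\tilde y}']$. If $\omega_1,\dots,\omega_n$ are i.i.d.\ standard normal and independent of the data, then $n^{-1/2}\sum_i\omega_i\hat\psi_{sy}(W_i)$ converges weakly to $G_{sy}$, conditionally on the data, in probability.
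\end{thm}

\begin{remark}[Comparison with FH]
Theorems 2 and 3 of FH assume both exclusions, uniqueness of the solutions to the population score equations, and nonsingular Hessians. Theorem \ref{thm:fclt} replaces these by the Fisher link and Assumption \ref{ass:inf}(3), and it needs no densities. It covers the coefficients of a proposed instrument in the outcome and sorting equations, so either exclusion can be examined without maintaining the other.
\end{remark}

\section{Conclusion}\label{sec:conc}

A censored selection variable carries identifying information. With discrete covariates, a few thresholds and one restriction on sorting take the place of outcome exclusion, outside a null set. With a continuous regressor, the BDR model is identified and regularly estimable with no exclusion at all. We have not studied the precision of the unrestricted estimator in finite samples. We also leave open whether $K+1$ thresholds are necessary when $K\geq3$, and how small $N_D$ can be.

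\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.27537(2026)]{seq} arXiv:2612.27537 (2026): ``Identification and Maximum Likelihood Estimation of Sequential Multivariate Probit Models and Their Extensions,'' preprint.

\bibitem[Bastos et al.(2022)]{bbg} Bastos, F.~S., W.~Barreto-Souza, and M.~G. Genton (2022): ``A Generalized Heckman Model with Varying Sample Selection Bias and Dispersion Parameters,'' \emph{Statistica Sinica}; arXiv:2012.01807.

\bibitem[Chamberlain(1986)]{chamberlain} Chamberlain, G. (1986): ``Asymptotic Efficiency in Semi-Parametric Models with Censoring,'' \emph{Journal of Econometrics}, 32, 189--218.

\bibitem[Chen, Liu, and Zhang(2025)]{clz} Chen, S., N.~Liu, and H.~Zhang (2025): ``Distribution Regression with Censored Selection,'' \emph{Journal of Econometrics}.

\bibitem[Chen et al.(2024)]{clzz} Chen, S., N.~Liu, H.~Zhang, and Y.~Zhou (2024): ``Estimation of Wage Inequality in the UK by Quantile Regression with Censored Selection,'' \emph{Journal of Econometrics}.

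\bibitem[Chernozhukov et al.(2026)]{cfhw} Chernozhukov, V., I.~Fern\'andez-Val, S.~Han, and K.~W\"uthrich (2026): ``Estimating Causal Effects of Discrete and Continuous Treatments with Binary Instruments,'' arXiv:2403.05850.

\bibitem[Chernozhukov, Fern\'andez-Val, and Luo(2025)]{cfl} Chernozhukov, V., I.~Fern\'andez-Val, and S.~Luo (2025): ``Distribution Regression with Sample Selection and UK Wage Decomposition,'' \emph{Journal of Political Economy}; arXiv:1811.11603.

\bibitem[Fern\'andez-Val and Hong(2025)]{fh} Fern\'andez-Val, I., and S.~Hong (2025): ``A Distribution Regression Approach to Censored Selection Models,'' arXiv:2505.10814, version of August 2026.

\bibitem[Fern\'andez-Val et al.(2021)]{fvv} Fern\'andez-Val, I., A.~van Vuuren, and F.~Vella (2021): ``Nonseparable Sample Selection Models with Censored Selection Rules,'' \emph{Journal of Econometrics}; arXiv:1801.08961.

\bibitem[Freedman and Sekhon(2010)]{fs} Freedman, D.~A., and J.~S. Sekhon (2010): ``Endogeneity in Probit Response Models,'' \emph{Political Analysis}, 18, 138--150.

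\bibitem[Han and Vytlacil(2017)]{hv} Han, S., and E.~Vytlacil (2017): ``Identification in a Generalization of Bivariate Probit Models with Dummy Endogenous Regressors,'' \emph{Journal of Econometrics}, 199, 63--73.

\bibitem[Heckman(1974)]{heckman} Heckman, J. (1974): ``Shadow Prices, Market Wages, and Labor Supply,'' \emph{Econometrica}, 42, 679--694.

\bibitem[Khovanskii(1991)]{khov} Khovanskii, A.~G. (1991): \emph{Fewnomials}, American Mathematical Society.

\bibitem[Kim(2026)]{kim} Kim, D. (2026): ``Identification and Estimation of Semiparametric Multilayered Sample Selection Models,'' arXiv:2605.25519.

\bibitem[Kim and Lee(2025)]{kl} Kim, D., and Y.~J. Lee (2025): ``Point-Identifying Semiparametric Sample Selection Models with No Excluded Variable,'' arXiv:2502.05353.

\bibitem[Krantz and Parks(2002)]{kp} Krantz, S.~G., and H.~R. Parks (2002): \emph{A Primer of Real Analytic Functions}, 2nd ed., Birkh\"auser.

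\bibitem[Lee and Chesher(1986)]{lc} Lee, L.-F., and A.~Chesher (1986): ``Specification Testing When Score Test Statistics Are Identically Zero,'' \emph{Journal of Econometrics}, 31, 121--149.

\bibitem[Pan and Zhang(2024)]{pz} Pan, Z., and Y.~Zhang (2024): ``Locally Robust Semiparametric Estimation of Sample Selection Models without Exclusion Restrictions,'' arXiv:2412.01208.

\bibitem[Rosenlicht(1968)]{rosenlicht} Rosenlicht, M. (1968): ``Liouville's Theorem on Functions with Elementary Integrals,'' \emph{Pacific Journal of Mathematics}, 24, 153--161.

\bibitem[Sontag(2002)]{sontag} Sontag, E.~D. (2002): ``For Differential Equations with $r$ Parameters, $2r+1$ Experiments Are Enough for Identification,'' \emph{Journal of Nonlinear Science}, 12, 553--583.

\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.~W., and J.~A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.

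\end{thebibliography}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Notation and Auxiliary Results}

Given $(a,b,u)$, let $r=\tanh u$, $t=a\cosh u-b\sinh u$, $\ell=b\cosh u-a\sinh u$, and
\begin{equation}\label{eq:Q}
Q=b^2+t^2=\cosh u\,\{(a^2+b^2)\cosh u-2ab\sinh u\}=\frac{(a+b)^2}{2(1+r)}+\frac{(a-b)^2}{2(1-r)}.
\end{equation}
A tilde marks the same quantities at $(a,\tilde b,\tilde u)$. A prime on a scalar function denotes its derivative. The function $P$ is real analytic on $\R^3$, with positive partial derivatives
\begin{equation}\label{eq:der}
P_a=\phi(a)\Phi(\ell),\qquad P_b=\phi(b)\Phi(t),\qquad P_u=\frac{\phi(b)\phi(t)}{\cosh u}=\frac{e^{-Q/2}}{2\pi\cosh u}.
\end{equation}
Let $M(t):=\Phi(t)/\phi(t)=\int_0^\infty e^{tv-v^2/2}\dd v$ and $\lambda:=1/M$. Then $M'>0$, $M''>0$, $\lambda'<0$, and $\lambda(t)/|t|\to1$ as $t\to-\infty$.

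We use two implicit functions. For $0<p<\Phi(a)$, the equation $P(a,B(u),u)=p$ defines an analytic \emph{level curve} $B$ on $\R$, with
\begin{equation}\label{eq:level}
B'(u)=-\lambda(t)/\cosh u<0.
\end{equation}
For given $(a,b,\tilde b)$, the equation
\begin{equation}\label{eq:h}
P(a,\tilde b,h(u))=P(a,b,u)
\end{equation}
defines an analytic function $h$ with $h'>0$ on an open, possibly empty, interval. The sign of $h(u)-u$ is that of $b-\tilde b$.

We also use the standard fact that the functions $e^q$, for complex polynomials $q$ with $q(0)=0$, are linearly independent over the rational functions.

\begin{lem}[Independence]\label{lem:ind}
Let $q$ range over real polynomials with $q(0)=0$, and let $f$ range over nonconstant real polynomials with positive leading coefficient. The functions $e^q$ and $e^q\Phi(f)$ are linearly independent over $\R(x)$.
\end{lem}

\begin{proof}
Let $\mathcal E$ be the $\R(x)$-span of the $e^q$. It is a ring that is closed under differentiation and contains each $\phi(f)$. If the lemma fails, then $\sum_{i=1}^kR_ie^{q_i}\Phi(f_i)\in\mathcal E$ for some nonzero rational functions $R_i$ and distinct pairs $(q_i,f_i)$. Take $k\geq1$ minimal, and divide by $R_1e^{q_1}$ so that $R_1=1$ and $q_1=0$. Differentiating gives $\sum_{i\geq2}(R_ie^{q_i})'\Phi(f_i)\in\mathcal E$. By minimality each $R_ie^{q_i}$ is a constant $c_i\neq0$. Hence all $q_i=0$ and the $f_i$ are distinct.

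It follows that $\sum_ic_if_i'\phi(f_i)$ is the derivative of an element of $\mathcal E$. For $i\neq1$, the polynomial $f_i^2-f_1^2=(f_i-f_1)(f_i+f_1)$ is nonconstant. Comparing the coefficients of $\phi(f_1)$ therefore gives $f_1'=R'-f_1f_1'R$ for a rational function $R\neq0$. A pole of $R$ would produce a pole on the right, so $R$ is a polynomial. The right side then has larger degree than the left, a contradiction.
\end{proof}

Since $\Phi(-f)=1-\Phi(f)$, Lemma \ref{lem:ind} has the following consequence. If a finite sum of terms $Re^q\Phi(f)$ vanishes, where $R$, $q$ and $f$ are arbitrary real polynomials, then the terms whose exponents $q$ agree up to a constant sum to zero by themselves.

\begin{lem}[Polynomial Indices]\label{lem:poly}
Let $a,b,u,\tilde b,\tilde u,\beta,\eta$ be real polynomials in $x$.
\begin{enumerate}[label=(\alph*)]
\item If $P(a,b,u)=P(a,\tilde b,\tilde u)$ on an open interval and at least one of $a,b,u$ is nonconstant, then $\tilde b=b$ and $\tilde u=u$.
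\item If $\beta P_b(a,b,u)+\eta P_u(a,b,u)=0$ on an open interval and $u$ or $a-b\tanh u$ is nonconstant, then $\beta=\eta=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The identity extends to $\R$ by analyticity. Since $P_b>0$, it is enough to show that $\tilde u=u$. Differentiation gives
\begin{equation}\label{eq:diff}
a'\phi(a)\{\Phi(\ell)-\Phi(\tilde\ell)\}+b'\phi(b)\Phi(t)-\tilde b'\phi(\tilde b)\Phi(\tilde t)
=\frac{\tilde u'e^{-\tilde Q/2}}{2\pi\cosh\tilde u}-\frac{u'e^{-Q/2}}{2\pi\cosh u}.
\end{equation}
The left side is entire and the right side is meromorphic, so \eqref{eq:diff} holds on $\CC$. By \eqref{eq:Q}, $Q$ is $\cosh u$ times an entire function, so $(e^{-Q/2}-1)/\cosh u$ is entire, and likewise with tildes. Hence $u'/\cosh u-\tilde u'/\cosh\tilde u$ is entire. Now $iu'/\cosh u$ is the logarithmic derivative of $(e^u-i)/(e^u+i)$. Comparing residues shows that $e^u-i$ and $e^{\tilde u}-i$ have the same zeros, with the same multiplicities. Such zeros exist exactly when the real polynomial in the exponent is nonconstant. This leaves two cases.

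\emph{Case 1: $u$ and $\tilde u$ are nonconstant.} Hadamard's factorization theorem gives $e^u-i=e^{q+\tilde u}-ie^q$ for a complex polynomial $q$. By independence of exponentials, the two terms on the left equal the two on the right in some order. If $e^u=-ie^q$ and $-i=e^{q+\tilde u}$, then $e^{u+\tilde u}=-1$, which is impossible on $\R$. So $e^q=1$ and $e^u=e^{\tilde u}$, which gives $u=\tilde u$.

\emph{Case 2: $u$ and $\tilde u$ are constant.} Suppose that $u\neq\tilde u$. Then $\tilde b-b$ has no real zero, and the right side of \eqref{eq:diff} vanishes.

We claim that $b$ is constant or equals $\pm a$. Otherwise $b^2-a^2$ is nonconstant, and so is $b^2-\tilde b^2$ unless $\tilde b=-b$. By Lemma \ref{lem:ind}, the terms of \eqref{eq:diff} with exponent $-b^2/2$ sum to zero. Their sum is $b'\phi(b)\Phi(t)$ if $\tilde b\neq-b$, and $b'\phi(b)\{\Phi(t)+\Phi(\tilde t)\}$ if $\tilde b=-b$. Neither vanishes identically, which proves the claim. The same argument applies to $\tilde b$.

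Since $a,b,u$ are not all constant, $a$ must be nonconstant. Write $b=g(a)$ and $\tilde b=\tilde g(a)$, where each of $g$ and $\tilde g$ is a constant or plus or minus the identity. The equation $P(\alpha,g(\alpha),u)=P(\alpha,\tilde g(\alpha),\tilde u)$ holds for $\alpha$ in the range of $a$, and hence for all real $\alpha$. So $\tilde g-g$ has no real zero, which forces $g$ and $\tilde g$ to be constants. Differentiating in $\alpha$ now gives $b\cosh u-\alpha\sinh u=\tilde b\cosh\tilde u-\alpha\sinh\tilde u$ for all $\alpha$. Thus $u=\tilde u$, a contradiction.

(b) By \eqref{eq:der}, $\beta\cosh u\,\Phi(t)+\eta\,\phi(t)=0$, and this identity extends to $\CC$. If $u$ is nonconstant, $\eta$ vanishes at the infinitely many zeros of $\cosh u$. So $\eta=0$, and then $\beta=0$. If $u$ is constant, $t=(a-b\tanh u)\cosh u$ is a nonconstant polynomial, and Lemma \ref{lem:ind} gives $\beta=\eta=0$.
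\end{proof}

\begin{lem}[Finitely Many Points]\label{lem:finite}
For each $D$ there is $N_D<\infty$ such that, for polynomials of degree at most $D$, Lemma \ref{lem:poly} remains true when the open interval is replaced by any set of $N_D$ real points.
\end{lem}

\begin{proof}
We use the following theorem of \citet{khov}. Let $f_1,\dots,f_k$ be analytic on $\R$, with each $f_j'$ a polynomial in $(x,f_1,\dots,f_j)$. Then the number of connected components of the zero set of a polynomial in $(x,f_1,\dots,f_k)$ is bounded in terms of $k$ and the degrees of these polynomials. By \eqref{eq:der}, the list
\[
e^u,\ e^{-u},\ 1/\cosh u,\ \phi(a),\ \phi(b),\ \phi(t),\ \phi(\ell),\ \Phi(t),\ \Phi(\ell),\ P(a,b,u),
\]
followed by the same list with tildes, has this form, with degrees bounded in terms of $D$. Both $P(a,b,u)-P(a,\tilde b,\tilde u)$ and $\beta P_b+\eta P_u$ are polynomials of bounded degree in $x$ and these functions. Being analytic, each has isolated zeros or vanishes identically. Take $N_D$ larger than the bound on the number of components.
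\end{proof}

\begin{lem}[Two Covariate Values]\label{lem:two}
For $z\in\{0,1\}$, let $h_z$ be defined by \eqref{eq:h} with constants $(a_z,b_z,\tilde b_z)$. If $a_0\neq a_1$ and $(\tilde b_0,\tilde b_1)\neq(b_0,b_1)$, then $h_0$ and $h_1$ do not coincide on any nonempty open interval.
\end{lem}

\begin{proof}
Suppose that $h_0=h_1=h$ on such an interval. Then $\tilde b_0-b_0$ and $\tilde b_1-b_1$ have the same nonzero sign. After exchanging $b$ and $\tilde b$ if necessary, both are positive and $h(u)<u$. Write $r=\tanh u=\sin\theta$ and $\tilde r=\tanh h(u)=\sin\tilde\theta$, with $\theta,\tilde\theta\in(-\pi/2,\pi/2)$. View $Q_z$ and $\tilde Q_z$ as the rational functions in \eqref{eq:Q}. Since $\dd\theta=\dd u/\cosh u$, differentiating \eqref{eq:h} gives
\begin{equation}\label{eq:theta}
\dd\tilde\theta/\dd\theta=\exp\{(\tilde Q_z(\tilde r)-Q_z(r))/2\},\qquad z\in\{0,1\}.
\end{equation}
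Hence $(Q_0-Q_1)(r)=(\tilde Q_0-\tilde Q_1)(\tilde r)$. These two rational functions vanish at infinity, and $\tilde r$ is strictly increasing in $r$. So they are both nonconstant or both zero.

\emph{Case 1: both are nonconstant.} Then $\tilde r$ is an algebraic function of $r$. So are $\tilde Q_0(\tilde r)-Q_0(r)$ and $\dd\tilde\theta/\dd\theta=(\dd\tilde r/\dd r)\{(1-r^2)/(1-\tilde r^2)\}^{1/2}$. The exponential of a nonconstant algebraic function is not algebraic, because it has an essential singularity at a pole of the exponent. By \eqref{eq:theta}, $\dd\tilde\theta/\dd\theta$ is therefore a constant $k>0$. Thus $\tilde\theta=k\theta+c$ and
\[
\tilde Q_0(\sin(k\theta+c))-Q_0(\sin\theta)=2\log k.
\]
This identity extends to complex $\theta$. Letting $\operatorname{Im}\theta\to\infty$ gives $k=1$, so $c=\tilde\theta-\theta\in(-\pi,0)$. The poles of the two terms lie in the disjoint sets $\pi/2-c+\pi\mathbb Z$ and $\pi/2+\pi\mathbb Z$, so neither term has a pole. By \eqref{eq:Q}, $a_0=b_0=\tilde b_0=0$, which contradicts $\tilde b_0>b_0$.

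\emph{Case 2: both are zero.} By \eqref{eq:Q}, $a_0^2+b_0^2=a_1^2+b_1^2$ and $a_0b_0=a_1b_1$, and the same holds with $\tilde b$ in place of $b$. Hence $a_0(\tilde b_0-b_0)=a_1(\tilde b_1-b_1)$. So $a_0$ and $a_1$ have the same sign and, being distinct, have different squares. The pairs $\{a_0^2,b_0^2\}$ and $\{a_1^2,b_1^2\}$ have the same sum and product. Therefore $b_0^2=a_1^2$ and $b_1^2=a_0^2$, and likewise for $\tilde b$. It follows that one of $b$ and $\tilde b$ is $(a_1,a_0)$ and the other is $(-a_1,-a_0)$.

Since $P$ is symmetric in its first two arguments, the vector $(a_1,a_0)$ gives equal probabilities at $z=0$ and $z=1$. By \eqref{eq:h} the other vector does too, so $P(a_0,-a_1,v)=P(-a_0,a_1,v)$ for some $v$. The identity $P(a,b,v)-P(-a,-b,v)=\Phi(a)+\Phi(b)-1$ then gives $\Phi(a_0)=\Phi(a_1)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Write $a_{zj}=a_z(s_j)$ and fix $b$. A second solution must have $\tilde b\neq b$, because $P_u>0$. Define
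\[
V:=\big\{(\tilde b,u,\tilde u)\in(\R^K\setminus\{b\})\times H^m\times H^m:\ P(a_{zj},\tilde b_z,\tilde u_{zj})=P(a_{zj},b_z,u_{zj})\text{ for all }z,j\big\},
\]
and let $\mathcal N$ be the projection of $V$ on the coordinate $u$. The solution is unique when $u\notin\mathcal N$, so it remains to bound the dimension of $\mathcal N$. We use \L{}ojasiewicz's structure theorem \citep[Chapter 6]{kp}: the zero set of a nonzero real analytic function on a connected open subset of $\R^k$ is a countable union of analytic submanifolds of dimension at most $k-1$. In particular, $V$ is a countable union of analytic submanifolds.

\medskip\noindent\textbf{Step 1} (One threshold). Fix $\tilde b\neq b$ and $j$. Let $h_z$ be defined by \eqref{eq:h} with $(a_{zj},b_z,\tilde b_z)$, and let $I_z$ be its domain. The pairs in $H\times H$ that solve the equations at $s_j$ form the graph of $(h_z)_z$ over the zero set of
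\[
f(v):=\sum_zw_zh_z(v_z),\qquad v\in U:=H\cap\prod_zI_z.
\]
The set $U$ is convex and open in $H$. We claim that $f$ is not identically zero if $U$ is nonempty. For $K=2$ this is Lemma \ref{lem:two}.

For $K\geq3$, suppose that $f=0$ on $U$. Let $e_z$ denote the unit vectors. Differentiating in the direction $e_z/w_z-e_{\bar z}/w_{\bar z}\in H$ gives $h_z'(v_z)=h_{\bar z}'(v_{\bar z})$ on $U$ for $z\neq\bar z$. Since $K\geq3$ and all weights are nonzero, $(v_z,v_{\bar z})$ ranges over an open subset of $\R^2$. So each $h_z$ is affine on an open interval. Apply Lemma \ref{lem:poly}(a) with the constants $a_{zj},b_z,\tilde b_z$, with $u(x)=x$, and with $\tilde u$ equal to this affine function. It gives $\tilde b_z=b_z$ for all $z$, a contradiction.

The solutions at $s_j$ therefore form a countable union of manifolds of dimension at most $K-2$.

\medskip\noindent\textbf{Step 2} (All thresholds). The fiber of $V$ over $\tilde b$ is the product of the $m$ sets in Step 1, so its dimension is at most $m(K-2)$. Let $V_0$ be one of the manifolds that make up $V$. The projection of $V_0$ on $\tilde b$ has constant rank, at most $K$, on a nonempty open subset of $V_0$. Some fiber thus contains a manifold of dimension at least $\dim V_0-K$, which gives $\dim V_0\leq K+m(K-2)$. Projections and countable unions preserve this bound on the Hausdorff dimension. Since $\dim H^m=m(K-1)$, the codimension of $\mathcal N$ is at least $m-K$. \qed

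\subsection{Proof of Theorem \ref{thm:sharp}}

Write $\delta_j=a_{1j}-a_{0j}$, and write $u_j$ for the common sorting index at $s_j$.

\medskip\noindent\textbf{Step 1} (A base point). For large $\gamma>0$, set $b^*=(0,\gamma)$ and $\tanh u_j^*=r_j:=\delta_j/\gamma$. We check that this value is admissible. As $\gamma\to\infty$, the cell probabilities for $z=0$ tend to their positive values under independence. For $z=1$, we have $P(a_{1j},\gamma,u_j^*)\to\Phi(a_{1j})$ and $\Phi(\gamma)\to1$, so the cells with $Y^*>y$ have positive limits. Moreover,
\[
\frac{\Phi(a_{1j})-P(a_{1j},\gamma,u_j^*)}{\Phi(-\gamma)}=\int_\gamma^\infty\Phi\Bigg(\frac{a_{1j}-r_jv}{\sqrt{1-r_j^2}}\Bigg)\frac{\phi(v)}{\Phi(-\gamma)}\,\dd v\ \longrightarrow\ \Phi(a_{0j}),
\]
because $v/\gamma\to1$ in probability under the truncated normal law. These limits lie in $(0,1)$ and decrease strictly in $j$, so the cells with $Y^*\leq y$ are also positive for large $\gamma$.

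When $b=b^*$,
\begin{equation}\label{eq:tt}
t_{1j}-t_{0j}=(\delta_j-\gamma\tanh u_j)\cosh u_j.
\end{equation}
At the base point, therefore, $t_{0j}=t_{1j}=t_j^*:=a_{0j}\cosh u_j^*$. Fix $\gamma$ so large that the base point is admissible and the $t_j^*$ are distinct. All nearby values are then admissible.

\medskip\noindent\textbf{Step 2} (Part (a)). Let $h_{zj}$ be defined by \eqref{eq:h} with $(a_{zj},b_z^*,b_z^*+\epsilon)$. At $\epsilon=0$ it is the identity, and by \eqref{eq:der},
\[
\partial_\epsilon\{h_{0j}(u)-h_{1j}(u)\}\big|_{\epsilon=0}=\{M(t_{1j})-M(t_{0j})\}\cosh u.
\]
By \eqref{eq:tt}, this has opposite signs at $u_j^*-\tau$ and $u_j^*+\tau$ for any $\tau>0$. Choose $\tau$ small, and then $\epsilon>0$ small. For each $j$, the intermediate value theorem gives $u_j$ within $\tau$ of $u_j^*$ such that $h_{0j}(u_j)=h_{1j}(u_j)=:\tilde u_j$. The values $(b^*,u)$ and $(b^*+(\epsilon,\epsilon),\tilde u)$ are admissible and give the same probabilities.

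\medskip\noindent\textbf{Step 3} (Part (b)). Let $p^*\in\R^4$ collect the probabilities at the base point. For $p$ near $p^*$, let $B_{zj}$ be the level curve for $(a_{zj},p_{zj})$, and define $f_j(\cdot;p):=B_{1j}\circ B_{0j}^{-1}$ near $0$. Each zero $b_0$ of $f_1-f_2$ gives a solution of \eqref{eq:sys}, and this solution is admissible when $(b_0,p)$ is near $(0,p^*)$.

Take $p=p^*$ and $\Delta_j:=B_{1j}-B_{0j}$. By \eqref{eq:level}, $\Delta_j'=-\{\lambda(t_{1j})-\lambda(t_{0j})\}/\cosh u$, where $t_{1j}-t_{0j}=(\delta_j-\Delta_j\tanh u)\cosh u$. At $u_j^*$ this gives $\Delta_j=\gamma$, $\Delta_j'=0$ and $\Delta_j''=\gamma\lambda'(t_j^*)/\cosh^2u_j^*$. Hence
\[
f_j(0)=\gamma,\qquad f_j'(0)=1,\qquad f_j''(0)=\Delta_j''/(B_{0j}')^2=-\gamma M'(t_j^*).
\]
Since $M''>0$ and $t_1^*\neq t_2^*$, the function $f_1-f_2$ vanishes at $0$ and has the same nonzero sign at $\epsilon$ and $-\epsilon$, for small $\epsilon>0$. The value $f_1(0;p)$ is strictly increasing in $p_{11}$, and $f_2$ does not depend on $p_{11}$. A small change in $p_{11}$ thus gives $f_1-f_2$ alternating signs at $-\epsilon$, $0$ and $\epsilon$. These strict inequalities hold on a nonempty open set $O$ of vectors $p$ near $p^*$. Each $p\in O$ has two admissible solutions with different $b_0$. The admissible values whose probabilities lie in $O$ form the required open set.

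\medskip
Finally, realize any admissible value by letting $Y^*$ take the values $y$ and $y+1$, and $S^*$ the values $0,s_2,\dots,s_m,s_m+1$, with the given cell probabilities. Sorting exclusion then holds at all thresholds, and the observed distribution given $Z$ depends only on $(a_{zj})$ and $(p_{zj})$. \qed

\subsection{Proof of Theorem \ref{thm:direct}}

(a) Fix $s\in\mS_0$. Let $B_z$ be the level curve for $(a_z(s),p_z(s,y))$, and let $\Delta:=B_1-B_0$. Any compatible value of $b$ equals $(B_0(u),B_1(u))$ for some $u$ with $\Delta(u)=\gamma$. Along the curves, $t_1-t_0=(\delta-\Delta\tanh u)\cosh u$. By \eqref{eq:level},
\[
\Delta'=\kappa\,(\delta-\Delta\tanh u),\qquad\kappa(u):=-\int_0^1\lambda'\big(t_0+v(t_1-t_0)\big)\dd v>0.
\]
With $A(u):=\exp\int_0^u\kappa(v)\tanh v\,\dd v$, this becomes
\begin{equation}\label{eq:rolle}
\{A(\Delta-\gamma)\}'=A\kappa\,(\delta-\gamma\tanh u).
\end{equation}
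By Rolle's theorem, a zero of $\delta-\gamma\tanh u$ lies strictly between any two zeros of $\Delta-\gamma$. Since $\delta\neq0$, the first function has at most one zero, so the second has at most two. If $|\gamma|\leq|\delta|$, the first has no zero, so the solution is unique. If $\delta=\gamma\rho(s)$, the only zero of the first is the true index, which cannot lie strictly between itself and another solution.

(b) Let $\tilde b\neq b$ be compatible with the data. Let $u_k$ and $\tilde u_k$ be the true and competing sorting indices at $s_k$, and let $I_k$ be the interval between them. On $I_k$, the level curve $B_z$ at $s_k$ stays between $b_z$ and $\tilde b_z$. Hence $t_z=(a_z(s_k)-B_z\tanh u)\cosh u\to-\infty$ uniformly on $I_k$. By \eqref{eq:level}, $-B_z'=|a_z(s_k)|(1+o(1))$ uniformly on $I_k$. Integrating,
\[
\tilde b_z-b_z=|a_z(s_k)|\,(u_k-\tilde u_k)\,(1+o(1)),\qquad z\in\{0,1\},
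\]
where $u_k\neq\tilde u_k$. The ratio of these two equations gives $\tilde b_1-b_1=\tilde b_0-b_0$, so $\gamma$ is identified. The equations also show that $u_k-\tilde u_k\to0$. By \eqref{eq:rolle} and Rolle's theorem, $\delta(s_k)=\gamma\tanh\bar u_k$ for some $\bar u_k\in I_k$. The existence of $\tilde b$ therefore implies $\delta(s_k)-\gamma\rho(s_k)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:bdr}}

Continuous functions of $Z$ that agree almost surely agree on $\mZ$. Since $\mZ$ spans $\R^d$, the equation $\Pr(S>s\mid Z)=\Phi(Z'\mu(s))$ identifies $\mu(s)$. Suppose that
\[
P\big(z'\mu(s_0),z'\tilde\nu,z'\tilde\rho\big)=P\big(z'\mu(s_0),z'\nu(y),z'\rho(s_0,y)\big),\qquad z\in\mZ.
\]
By Lemmas \ref{lem:poly}(a) and \ref{lem:finite}, $z'\tilde\nu=z'\nu(y)$ and $z'\tilde\rho=z'\rho(s_0,y)$ at every point of every relevant arc. These points span $\R^d$, so $\tilde\nu=\nu(y)$ and $\tilde\rho=\rho(s_0,y)$. For any other $s\geq0$, equation \eqref{eq:sys} and $P_u>0$ determine $z'\rho(s,y)$ on $\mZ$, and hence $\rho(s,y)$. \qed

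\subsection{Proof of Theorem \ref{thm:fclt}}

\noindent\textbf{Step 1} (Donsker property). On the compact set $\mZ\times\Theta^5$, every probability inside a logarithm in Algorithm \ref{alg} is bounded away from zero. Each criterion, and each of its first two derivatives in $\xi$, is a finite sum of products. In each product, one factor is $1$, $1(S>s)$ or $1(S>s,Y>y)$, and the other is a smooth function of $(Z,\xi)$. The indicators form VC classes. The smooth factors are bounded and uniformly Lipschitz in $\xi$. Sums and products of uniformly bounded Donsker classes are Donsker \citep[Examples 2.10.7 and 2.10.8]{vw}. So all these classes, indexed by $(s,y,\xi)$, are Donsker and Glivenko--Cantelli. The same holds for $\mathcal F_C:=\{A\varphi_{sy}(\cdot;\xi):\|A\|\leq C\}$, where $A$ ranges over square matrices and $C<\infty$.

\medskip\noindent\textbf{Step 2} (Uniform consistency). By \eqref{eq:sys}, the population criteria depend on $(s,y)$ only through $\xi_{sy}$. They extend to continuous functions of a true value $\xi\in\Xi$ and a candidate value in $\Theta^5$. Consider any step of Algorithm \ref{alg}, with the parameters from earlier steps at their true values. The loss in the criterion at a candidate is the expectation of a positive weight times a Kullback--Leibler divergence between Bernoulli laws. It vanishes only if the fitted and true probabilities agree on $\mZ$.

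In the first and third steps, this forces the candidate to equal the true value, by monotonicity and because $\mZ$ spans $\R^d$. In the second step it does so by the proof of Theorem \ref{thm:bdr}. That proof applies at every $\xi\in\Xi$, since strongly relevant arcs are relevant. By compactness, for each $\epsilon>0$ the loss is bounded away from zero over all $\xi\in\Xi$ and all candidates at distance at least $\epsilon$ from the true value. The sample criteria converge uniformly and are uniformly Lipschitz in the plugged-in parameters. Taking the three steps in turn gives $\sup_{s,y}\|\hat\xi_{sy}-\xi_{sy}\|\to_{\Pr}0$.

\medskip\noindent\textbf{Step 3} (Rank). We have $J_{sy}=J(\xi_{sy})$ for a continuous, block lower triangular matrix function $J$ on $\Xi$. Its first two diagonal blocks are minus probit information matrices. The other two are
\[
-\Ep\left[\chi\begin{pmatrix}P_bZ\\P_uZ\end{pmatrix}\begin{pmatrix}P_bZ\\P_uZ\end{pmatrix}'\right]
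\quad\text{and}\quad-\Ep[\chi P_u^2ZZ'],\qquad\chi:=\frac1P+\frac1{\Phi(Z'\mu)-P},
\]
evaluated at the parameters for $s_0$ and $s$, respectively. The probit blocks and the last block are nonsingular because $\mZ$ spans $\R^d$. If $(c_1,c_2)$ is a null vector of the remaining block, then $P_b\,z'c_1+P_u\,z'c_2=0$ on $\mZ$. By Lemmas \ref{lem:poly}(b) and \ref{lem:finite}, $z'c_1=z'c_2=0$ on every strongly relevant arc, so $c_1=c_2=0$. Thus $J$ is invertible on the compact set $\Xi$, and its inverse is bounded.

\medskip\noindent\textbf{Step 4} (Limit distribution). With probability tending to one, all the estimators are interior, so $\En\varphi_{sy}(W;\hat\xi_{sy})=0$ for all $(s,y)$. A Taylor expansion with integral remainder and Steps 1 and 2 give
\[
0=\En\varphi_{sy}(W;\xi_{sy})+\{J_{sy}+o_{\Pr}(1)\}(\hat\xi_{sy}-\xi_{sy}),
\]
uniformly in $(s,y)$. The scores have mean zero at $\xi_{sy}$, so the first term is uniformly $O_{\Pr}(n^{-1/2})$. Step 3 yields the linear representation. Weak convergence follows because $\{\psi_{sy}\}\subset\mathcal F_C$ for some $C$.

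\medskip\noindent\textbf{Step 5} (Bootstrap). By Steps 1--3, $\sup_{s,y}\|\hat\psi_{sy}-\psi_{sy}\|_\infty\to_{\Pr}0$. Also, for large $C$, all the $\hat\psi_{sy}$ lie in $\mathcal F_C$ with probability tending to one. Since $\mathcal F_C$ is uniformly bounded and Donsker, the process $f\mapsto n^{-1/2}\sum_i\omega_if(W_i)$ is asymptotically equicontinuous on $\mathcal F_C$ in the $L^2$ norm \citep[Theorem 2.9.2]{vw}. Replacing $\hat\psi_{sy}$ by $\psi_{sy}$ thus changes the bootstrap process by a term that is uniformly $o_{\Pr}(1)$. By Markov's inequality, this term is also negligible conditionally on the data, in probability. Since $\Ep\psi_{sy}=0$, the conditional multiplier central limit theorem \citep[Theorem 2.9.6]{vw} completes the proof. \qed

\end{document}
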